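# Testing for Local Causal Effects with Overlapping Matched Pairs: The Exact Asymptotic Size of the Permutation Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation tests are attractive after matching because they need no outcome model. For a continuous exposure, Bong and Lee (2023) match each individual to one neighbor just below a target exposure level and one just above it, leaving a gap around the target to stabilize the resulting slopes. They test for a local effect by flipping the signs of these slopes independently. The matched pairs, however, share individuals. In this paper, we ask when the test has its nominal level. We derive its limiting null distribution and show that the test is asymptotically valid if and only if the relative gap tends to zero. With any fixed positive gap, the variance inflation grows at least like $(27/16)^{d/2}$ in the number $d$ of covariates, whichever norm is used for matching, so the limiting type I error tends to one. This follows from an inequality for all stationary random partitions of $\mathbb R^d$, which Euclidean matching attains up to an asymptotic factor of about $1.40$. Finally, we give a correction, computed without outcomes, that restores the level at every gap.

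## 1. Introduction

Matching allows an observational study to be analyzed much like an experiment. However, the analogy can fail for two reasons. First, matched individuals are never identical, so their outcomes may differ systematically. Second, matching with replacement places one individual in several comparisons, so the comparisons are dependent.

The first difficulty has been studied closely for binary exposures. Guo and Rothenhäusler (2023) showed that inexact matching can invalidate the paired randomization test, and Pimentel and Huang (2024) adjusted the permutation probabilities for the remaining discrepancies. Jin (2026) proved that, with abundant controls, the test is valid after optimal quadratic matching on at most three covariates and can fail with four. These results concern disjoint matched sets, where the source of error is bias.

The second difficulty is familiar from variance estimation. Abadie and Imbens (2006) expressed the variance of a matching estimator through the number of times each individual is used, and Abadie and Imbens (2008) showed that the bootstrap fails to reproduce it. Chen and Han (2024), building on Devroye et al. (2017), found its limit in every dimension in terms of Voronoi cells, and Meng et al. (2025) studied its estimation. Ferman (2021) restricted randomization tests to respect shared controls when there are few treated units, a regime in which sharing disappears in the limit. In all of these works, only one member of each comparison is a selected neighbor.

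For a continuous exposure, one may instead target the average causal derivative effect (ACDE), $\mathbb E[Y_i'(z_0)]$. Zhang and Chen (2025) developed doubly robust inference for it using estimated nuisance functions. Bong and Lee (2023) proposed a matching design in which *both* members of each comparison are selected neighbors. Their pairs correspond to cells in the overlay of two Voronoi tessellations, an object studied in the plane by Baccelli et al. (2000). Their Theorem 2 gives a standard normal null limit for the test statistic by treating the signs of distinct pairs as independent. We are not aware of any work on whether the sampling distribution agrees with this reference distribution. We show that it does not for any fixed positive gap, even when the exposure is randomized, and we compute the discrepancy exactly. We also show that the dependence becomes negligible when the stabilizing gap is removed.

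Section 2 gives the assumptions, and Section 3 describes the design and the two constants that govern it. Section 4 presents the size of the test and its dependence on the dimension. Section 5 gives the correction, and Section 6 concludes. All proofs are in the supplementary materials that follow the references.

## 2. Notation and Causal Framework

We observe independent and identically distributed $(X_i,Z_i,Y_i)$, $i=1,\dots,N$, with covariate $X_i\in\mathcal X\subset\mathbb R^d$, exposure $Z_i\in\mathbb R$, and outcome $Y_i=Y_i(Z_i)$. The target level $z_0$ and the law of $(X_i,Z_i,Y_i(z_0))$ are fixed. Write
$$\mu(x)=\mathbb E[Y_i(z_0)\mid X_i=x],\qquad \sigma^2(x)=\mathbb V[Y_i(z_0)\mid X_i=x],\qquad \varepsilon_i=Y_i(z_0)-\mu(X_i),$$
and let $\pi(z\mid x)$ be the conditional density of the exposure.

**Assumption 1** (Local Effect). In a fixed neighborhood of $z_0$, $Y_i(z)=Y_i(z_0)+\theta_N(z-z_0)$.

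Thus the ACDE is $\theta_N$, and the hypothesis of no local effect is $H_0:\theta_N=0$. We allow nonzero values in order to study power.

**Assumption 2** (Unconfoundedness). $Y_i(z_0)$ and $Z_i$ are independent given $X_i$.

**Assumption 3** (Overlap). The function $\pi(z_0\mid\cdot)$ is continuous and positive on $\mathcal X$, and $|\pi(z\mid x)-\pi(z_0\mid x)|\le C|z-z_0|$ for $x\in\mathcal X$ and $z$ near $z_0$.

The design has two hyperparameters, a caliper $\eta=\eta_N$ and a relative gap $\kappa=\kappa_N\in[0,1)$.

**Assumption 4** (Hyperparameters). Both sequences are deterministic, $\kappa_N\to\kappa_*\in[0,1)$, and $\eta\asymp N^{-\tau}$ with
$$\max\Big\{0,\frac{d-2}{3d-2}\Big\}<\tau<1 .$$

The lower bound on $\tau$ is below $1/3$ for every $d$. It keeps the statistic centered, so that the failure found below is not due to bias. We also use Assumption S.1 of the supplementary materials, which collects standard regularity conditions on the covariate density and the outcome moments.

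## 3. Matching Framework

### 3.1. The Matching Graph and the Test

Following Bong and Lee (2023), define two pools
$$\mathcal I_1=\{j:z_0-\eta\le Z_j\le z_0-\kappa\eta\},\qquad \mathcal I_2=\{j:z_0+\kappa\eta\le Z_j\le z_0+\eta\}.$$
Fix any norm $\|\cdot\|$ on $\mathbb R^d$. For $i=1,\dots,N$ and $g=1,2$, let $i_g$ be the member of $\mathcal I_g$ whose covariate is nearest to $X_i$. For $e=(k,l)\in\mathcal I_1\times\mathcal I_2$, set
$$w_e=\frac1N\sum_{i=1}^N\mathbb I(i_1=k,\ i_2=l),\qquad \delta_e=\frac{Y_l-Y_k}{Z_l-Z_k}.$$
The pairs with $w_e>0$ are the edges of a bipartite *matching graph*. The ACDE estimator, its permutation variance, and the test statistic are
$$T_N=\sum_e w_e\delta_e,\qquad Q_N=\sum_e w_e^2\delta_e^2,\qquad S_N=T_N/Q_N^{1/2}.$$
With independent fair signs $\xi_e$, the two-sided permutation p-value is
$$P_N=\mathbb P\Big(\Big|\sum_e\xi_ew_e\delta_e\Big|\ge|T_N|\ \Big|\ \text{data}\Big).$$

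To see the effect of shared individuals, put $c_e=w_e/(Z_l-Z_k)$ and
$$\hat\rho=\frac{\sum_j\big(\sum_{e\ni j}c_e\big)^2}{2\sum_e c_e^2}.\tag{1}$$
If $H_0$ holds and $\mu$ and $\sigma^2$ are constant, then $\mathbb V[T_N\mid \mathbf X,\mathbf Z]=\hat\rho\,\mathbb E[Q_N\mid \mathbf X,\mathbf Z]$. Moreover, $\hat\rho\ge1$, with equality only when the edges are disjoint.

### 3.2. The Geometric Factor and the Gap Factor

Let $p(u)$ be the probability that $0$ and $u$ have the same nearest neighbor in a Poisson process of unit intensity on $\mathbb R^d$. Define
$$J_1=\int p(u)\,du,\qquad J_2=\int p(u)^2\,du,\qquad R=J_1/J_2.$$
Here $J_1$ is the mean volume of the Voronoi cell that contains the origin. Likewise, $J_2$ is the mean volume of the cell that contains the origin in the overlay of two independent tessellations. The *geometric factor* $R$ depends only on the dimension and the norm.

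For $0<\kappa<1$, let $U,U',U''$ be independent and uniform on $[\kappa,1]$, and define
$$a(\kappa)=\mathbb E\frac1{(U+U')^2}=\frac1{(1-\kappa)^2}\log\frac{(1+\kappa)^2}{4\kappa},$$
$$b(\kappa)=\mathbb E\frac1{(U+U')(U+U'')}=\frac1{(1-\kappa)^3}\int_\kappa^1\log^2\frac{u+1}{u+\kappa}\,du .$$
The *gap factor* is $\lambda(\kappa)=b(\kappa)/a(\kappa)\in(0,1)$. As $\kappa\downarrow0$, $b(\kappa)$ has a finite positive limit while $a(\kappa)\sim\log(1/\kappa)$. We therefore set $\lambda(0)=0$.

## 4. Asymptotic Size of the Permutation Test

### 4.1. Limiting Distribution

Define
$$n=N\eta(1-\kappa),\qquad a_N=a(\max\{\kappa,n^{-1/2}\}),\qquad v=\mathbb E\frac{\sigma^2(X_i)}{\pi(z_0\mid X_i)}.$$

**Theorem 1** (Limiting Distribution). Suppose that Assumptions 1–4 and S.1 hold and that $\eta\theta_N\to0$. Let
$$\rho=1+(R-1)\lambda(\kappa_*).$$

(a) $(T_N-\theta_N)/Q_N^{1/2}\xrightarrow{d}\mathcal N(0,\rho)$ and $n\eta^2Q_N/a_N\xrightarrow{p}2J_2v$.

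(b) $\max_e w_e^2\delta_e^2/Q_N\xrightarrow{p}0$ and $P_N-2\Phi(-|S_N|)\xrightarrow{p}0$.

(c) $\hat\rho\xrightarrow{p}\rho$.

The variance $\rho$ does not depend on the covariate density, the assignment mechanism, or the outcome distribution. The theorem covers every rate at which $\kappa_N$ may vanish, including $\kappa_N\equiv0$.

By part (b), the negligibility condition in Theorem 2 of Bong and Lee (2023) holds in probability. Their normal approximation therefore describes the sign-flip distribution correctly. By part (a), it describes the null distribution of $S_N$ only if $\rho=1$.

### 4.2. The Role of the Covariate Dimension

One might hope to bring $R$ close to one by choosing another distance. The next result rules this out. A *stationary random partition* is a jointly measurable random equivalence relation $\sim$ on $\mathbb R^d$ whose law is translation invariant. For a Euclidean ball $B$ of volume one, let
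$$\gamma_d=\int|B\cap(B+u)|^2\,du .$$
This is a classical integral from the virial expansion for hard spheres (Luban and Baram, 1982). Its first values are $\gamma_1=2/3$, $\gamma_2=1-16/(3\pi^2)$ and $\gamma_3=34/105$.

**Theorem 2** (Overlay Inequality). For every stationary random partition of $\mathbb R^d$ such that $p(u)=\mathbb P(0\sim u)$ is integrable,
$$\int p^2\le\gamma_d\int p .$$
In particular, for every matching norm, $R\ge1/\gamma_d\ge(27/16)^{d/2}$.

Write $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$ for $0<\alpha<1$. The two theorems answer our question.

**Corollary 1** (Size). Under Assumptions 1–4, S.1 and $H_0$,
$$\mathbb P(P_N\le\alpha)\to2\Phi\big(-z_{\alpha/2}/\sqrt\rho\big).$$
The limit equals $\alpha$ if $\kappa_*=0$ and exceeds $\alpha$ if $\kappa_*>0$. In the latter case it is also at least
$$1-z_{\alpha/2}\Big\{\frac{2}{\pi\lambda(\kappa_*)}\Big\}^{1/2}\Big(\frac{16}{27}\Big)^{d/4}.$$

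Removing the gap does not reduce the overlap of the pairs, but it changes which pairs matter. The variance becomes dominated by rare pairs whose two exposures are both very close to $z_0$, and such pairs seldom share an individual. Their second moment diverges only logarithmically, so self-normalization still gives a normal limit, as it does for independent summands (Giné et al., 1997).

For the Euclidean norm, Theorem 2 gives the correct order.

**Theorem 3** (Euclidean Matching). Let $R_d$ be the geometric factor for the Euclidean norm on $\mathbb R^d$. Then $R_1=24/13$. As $d\to\infty$,
$$R_d\sim\frac{32\sqrt{2\pi d}}{27\sqrt3\,\Gamma(3/4)^4}\Big(\frac{27}{16}\Big)^{d/2},\qquad \gamma_dR_d\to\Gamma(7/4)^{-4}\approx1.40 .$$

In high dimensions, therefore, no other norm, and no other stationary partition, can reduce the geometric factor by more than this constant.

### 4.3. Numerical Values

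Bong and Lee (2023) suggest $\kappa=0.1$ or $0.01$, for which $\lambda\approx0.891$ and $0.651$. Table 1 evaluates Corollary 1 at these values.

**Table 1.** Limiting type I error at nominal level $0.05$. The lower bounds hold for every norm.

| $d$ | $R$ | $\kappa=0.1$ | $\kappa=0.01$ | $\kappa\to0$ |
|---|---|---|---|---|
| 1 | $24/13$ | $0.14$ | $0.12$ | $0.05$ |
| 2 | $\ge2.17$ | $\ge0.17$ | $\ge0.14$ | $0.05$ |
| 3 | $\ge3.08$ | $\ge0.24$ | $\ge0.20$ | $0.05$ |
| 10 | $\ge13.6$ | $\ge0.57$ | $\ge0.51$ | $0.05$ |
| 20 | $\ge187$ | $\ge0.87$ | $\ge0.85$ | $0.05$ |

The simulations in Table 2 of Bong and Lee (2023) show smaller rejection rates, from $0.046$ to $0.130$. A rough calculation suggests why. Our limit applies once the within-pair difference in $\mu$ is small relative to the noise. Their design with $d=3$ and $N=10000$ has $|\nabla\mu|^2=675$, $\sigma^2=1$, and about 330 individuals per pool. Even at the covariate mode, the mean squared difference in $\mu$ is then about 20, whereas the noise contributes 2. Their covariates are also unbounded, so Theorem 1 should not be read as a description of those simulations.

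## 5. A Corrected Permutation Test

Letting the gap vanish is an inefficient remedy. The factor $\lambda(\kappa)$ decreases only logarithmically, and the variance of $T_N$ acquires the diverging factor $a_N$. Theorem 1(c) offers a better one, similar in spirit to the adjustment for shared members in dyadic data (Aronow et al., 2015).

> **Algorithm 1.** Corrected Permutation Test for a Local Causal Effect
>
> **Input:** Data, a norm, a target level $z_0$, and $(\eta,\kappa)$.
>
> (a) Construct the matching graph and its weights $w_e$.
>
> (b) Compute $\hat\rho$ from (1), using only exposures and covariates.
>
> (c) Return $\tilde P_N=\mathbb P\big(|\sum_e\xi_ew_e\delta_e|\ge|T_N|/\sqrt{\hat\rho}\ \big|\ \text{data}\big)$.

**Corollary 2** (Level and Power). Suppose that Assumptions 1–4 and S.1 hold and that $\theta_N=c\,(N\eta^3)^{-1/2}$ for a constant $c\in\mathbb R$.

(a) If $\kappa_*>0$, then
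$$\mathbb P(\tilde P_N\le\alpha)\to\Phi(-z_{\alpha/2}+D)+\Phi(-z_{\alpha/2}-D),\qquad D=c\Big\{\frac{1-\kappa_*}{2J_2v\,a(\kappa_*)\rho}\Big\}^{1/2}.$$

(b) If $\kappa_*=0$, then $\mathbb P(P_N\le\alpha)$ and $\mathbb P(\tilde P_N\le\alpha)$ both tend to $\alpha$ for every $c$.

Taking $c=0$ shows that the corrected test is asymptotically exact at every gap. This holds under heteroskedasticity, although (1) was motivated by a constant variance. In contrast, whenever the uncorrected test is valid, it has no power beyond its level at the scale $(N\eta^3)^{-1/2}$.

The correction may matter in practice. In their lung disease application, Bong and Lee (2023) report a p-value of $0.017$ at exposure level $0.18$. Under the two-sided normal approximation, it would exceed $0.05$ if $\hat\rho$ were above about $1.5$. We have not computed $\hat\rho$ for those data.

## 6. Conclusion

We have determined the asymptotic size of the permutation test for a local causal effect. It is governed by a geometric factor, which is exponentially large in the dimension for every norm, and a gap factor, which vanishes only with the gap. The associated sensitivity analysis reduces to this test when no hidden bias is allowed, and so inherits the error there. A single factor computed at the design stage corrects the test.

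Our results treat compactly supported continuous covariates, a fixed norm, and deterministic hyperparameters. The statements about large $d$ take the limit in $N$ first. We have not treated hyperparameters chosen by covariate balance, or the corrected test under hidden bias.

# Supplementary Materials

## S.1 Assumptions and Proofs

### S.1.1 Regularity Assumptions

**Assumption S.1** (Regularity Conditions).

(a) $\mathcal X$ is compact and convex with nonempty interior, and $X_i$ has a density $f$ that is continuous and positive on $\mathcal X$.

(b) $\mu$ is Lipschitz on $\mathcal X$.

(c) $\sigma^2$ is continuous and positive on $\mathcal X$, and $\mathbb E[\varepsilon_i^4\mid X_i=x]$ is bounded.

Below, $c$ and $C$ are positive constants that do not depend on $N$, and $N$ is large. Ties have probability zero. If a pool is empty, an event of vanishing probability, we set indicators involving its matches to zero. Write
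$$\ell=(\log N)^2,\qquad r=(\ell/n)^{1/d},\qquad W_j=\sum_{e\ni j}w_e,\qquad m(\phi)=\mathbb E\frac{\phi(X_i)}{\pi(z_0\mid X_i)},$$
and $\Delta_e=\mu(X_l)-\mu(X_k)$ for $e=(k,l)$. Since $n\asymp N^{1-\tau}$, Assumption 4 gives
$$r\ell^3\to0,\qquad \eta r\sqrt n\to0.\tag{S.1}$$
By Assumption 3, uniformly on $\mathcal X$,
$$N\,\mathbb P(j\in\mathcal I_g,\ X_j\in dx)=n\{1+O(\eta)\}\,q(x)\,dx,\qquad q(x)=f(x)\pi(z_0\mid x).\tag{S.2}$$
Let $B(x,t)$ denote the ball of radius $t$ in the matching norm. Convexity gives $|B(x,t)\cap\mathcal X|\ge ct^d$ for $x\in\mathcal X$ and $t\le\operatorname{diam}\mathcal X$.

### S.1.2 Preliminary Lemmas

**Lemma S.1** (Local Structure). For a sufficiently large $C$, let $G'$ be the event that every ball $B(x,2r)$, $x\in\mathcal X$, contains the covariates of at most $C\ell$ pool members and at most $CN\ell/n$ individuals. Let $G\subset G'$ be the event that, in addition, every $B(x,r)$, $x\in\mathcal X$, contains a covariate from each pool. Then $\mathbb P(G^c)=O(N^{-A})$ for every $A>0$.

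*Proof.* Cover $\mathcal X$ by $O(r^{-d})$ balls of radius $r/2$ centered in $\mathcal X$. By (S.2), each misses a given pool with probability at most $e^{-c\ell}$. In each concentric ball of radius $3r$, the two counts are binomial with means $O(\ell)$ and $O(N\ell/n)$. Chernoff's inequality and a union bound give $\mathbb P(G^c)\le Cne^{-c\ell}$. ∎

On $G'$, the pools have at most $Cn$ members. On $G$, every match is within distance $r$, so the endpoints of an edge are within distance $2r$. Hence, on $G$,
$$\deg(j)\le C\ell,\qquad W_j\le C\ell/n,\qquad \#\{\text{edges}\}\le Cn\ell,\qquad|\Delta_e|\le Cr.\tag{S.3}$$

The first limit in the next lemma is the counterpart, for a shrinking pool, of a result of Chen and Han (2024). The second involves the overlay.

**Lemma S.2** (Squared Weights). For continuous $\phi$ on $\mathcal X$ and $g=1,2$,
$$n\sum_{j\in\mathcal I_g}\phi(X_j)W_j^2\xrightarrow{p}J_1m(\phi),\qquad n\sum_{j\in\mathcal I_g}\phi(X_j)\sum_{e\ni j}w_e^2\xrightarrow{p}J_2m(\phi).$$

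*Proof.* Define
$$A_1=\frac n{N^2}\sum_{i\ne i'}\phi(X_i)\mathbb I(i_g=i'_g),\qquad A_2=\frac n{N^2}\sum_{i\ne i'}\phi(X_i)\mathbb I(i_1=i'_1,\ i_2=i'_2).$$
Expanding the squares in the lemma gives these sums with $\phi(X_{i_g})$ in place of $\phi(X_i)$, plus diagonal terms of order $n/N=o(1)$. On $G$, $\phi(X_{i_g})-\phi(X_i)\to0$ uniformly. It therefore suffices to prove that $A_k\xrightarrow{p}J_km(\phi)$ for $k=1,2$ and every continuous $\phi$, including $\phi\equiv1$.

We first compute the means. Condition on $X_i=x$ and $X_{i'}=x'=x+n^{-1/d}u$. If $i_g=i'_g$, one of the two open balls of radius $\|x-x'\|/2$ centered at $x$ and $x'$ contains no member of $\mathcal I_g$. By (S.2), applied to the other $N-2$ individuals, this has probability at most $2\exp(-c\|u\|^d)$.

Now fix $u$ and an interior point $x$. With probability $1-O(\eta)$, neither $i$ nor $i'$ is in a pool. Rescale the other covariates to $n^{1/d}(X_j-x)$. By (S.2) and the Poisson approximation to the binomial, the two rescaled pools converge jointly, in total variation on bounded sets, to independent Poisson processes of intensity $q(x)$. The rescaled nearest-neighbor distances are tight, so the conditional mean of the indicator in $A_k$ tends to $p(q(x)^{1/d}u)^k$. Dominated convergence yields
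$$\mathbb EA_k\to\iint\phi(x)f(x)^2\,p(q(x)^{1/d}u)^k\,du\,dx=J_km(\phi).$$

For the variances, replace $(X_j,Z_j)$ by an independent copy, and suppose that both samples satisfy $G$. Each individual then shares a match with at most $CN\ell/n$ others. There are two cases.

- If neither version of $j$ is in a pool, only terms with $j\in\{i,i'\}$ change. Then $A_k$ changes by at most $C\ell/N$.
- Otherwise, which has probability $O(n/N)$, matches change only for individuals within distance $r$ of the old or the new $X_j$. At most $C(N\ell/n)^2$ terms change, so $A_k$ changes by at most $C\ell^2/n$.

Since $|A_k|\le Cn$ always, Lemma S.1 and the Efron–Stein inequality give $\mathbb V[A_k]\le C(\ell^2/N+\ell^4/n)+o(1)\to0$. ∎

**Lemma S.3** (Centering). $\sum_ew_e\Delta_e=o_p(n^{-1/2})$.

*Proof.* On $G$, the sum equals $M=N^{-1}\sum_i(M_{i,2}-M_{i,1})$, where
$$M_{i,g}=\{\mu(X_{i_g})-\mu(X_i)\}\,\mathbb I(\|X_{i_g}-X_i\|\le r),\qquad|M_{i,g}|\le Cr.$$
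Let $\mathcal H$ be generated by all covariates and the set $\mathcal I_1\cup\mathcal I_2$, so that $G'\in\mathcal H$. Given $\mathcal H$, the members of this set choose their pools independently, with probabilities $1/2+O(\eta)\le2/3$.

Rank these members by distance from $X_i$. The probability that the $k$th is $i_g$ is a product of $k$ such factors. Its values for $g=1$ and $g=2$ therefore differ by at most $Ck\eta(2/3)^{k-1}$. Summing over $k$ gives $|\mathbb E[M\mid\mathcal H]|\le C\eta r$.

Changing the pool of $j$ affects $M_{i,g}$ only if $\|X_i-X_j\|\le r$. On $G'$, it thus changes $M$ by at most $Cr\ell/n$, and the Efron–Stein inequality gives $\mathbb V[M\mid\mathcal H]\le Cr^2\ell^2/n$. The claim follows from (S.1). ∎

Set $t=\sqrt n/\ell^3$ and $t'=\sqrt n\,\ell$. For a positive variable $H$, write
$$\bar H=H\,\mathbb I(H\le t),\qquad \check H=H\,\mathbb I(t<H\le t').$$

**Lemma S.4** (Inverse Exposure Differences). Let $U,U',U''$ be independent and uniform on $[\kappa_N,1]$. Put $H=1/(U+U')$ and $K=1/(U+U'')$.

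(a) $\mathbb EH\le C$, $\mathbb E[H-\bar H]\le C/t$, and $\mathbb P(H>t')\le C/t'^2$.

(b) $\mathbb E\bar H^2/a_N\to1$, $\mathbb E[\bar H\bar K]/a_N\to\lambda(\kappa_*)$, and $\mathbb E\check H^2/a_N\to0$.

*Proof.* The density of $U+U'$ at $s$ is at most $Cs$, which gives (a). If $\kappa_*>0$, then eventually $\bar H=H$, $\bar K=K$ and $\check H=0$, and (b) follows by continuity.

Suppose that $\kappa_*=0$, and put $s_0=\max\{2\kappa,1/t\}$. The density equals $(s-2\kappa)/(1-\kappa)^2$ on $[2\kappa,1]$, so
$$\mathbb E\bar H^2=\frac1{(1-\kappa)^2}\int_{s_0}^1\frac{s-2\kappa}{s^2}\,ds+O(1)\sim\log\frac1{s_0}.$$
Since $\log t\sim\frac12\log n$, we have $\log(1/s_0)\sim a_N\to\infty$. Next, $\mathbb E[\bar H\bar K]\le C\int_0^1\log^2(1+1/u)\,du<\infty$, which gives the second limit. Finally, $\mathbb E\check H^2\le C\log(t'/t)=O(\log\log N)$. This expectation is zero unless $2\kappa<1/t$, and in that case $a_N\ge c\log N$. ∎

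### S.1.3 Proof of Theorem 1

*Proof.* We first take $\theta_N=0$. Let $\mathcal G$ be generated by all covariates and the two pools. The graph, its weights, and the event $G$ are $\mathcal G$-measurable, and we work on $G$. For pool members $j$ and edges $e=(k,l)$, put
$$U_j=\frac{|Z_j-z_0|}\eta,\qquad H_e=\frac1{U_k+U_l},\qquad D_e=\varepsilon_l-\varepsilon_k+\Delta_e .$$
Then
$$\eta T_N=\sum_ew_eH_eD_e,\qquad\eta^2Q_N=\sum_ew_e^2H_e^2D_e^2.$$

Given $\mathcal G$, all the $U_j$ and $\varepsilon_j$ are independent by Assumption 2. By Assumption 3, $U_j$ has density $\{1+O(\eta)\}/(1-\kappa)$ on $[\kappa,1]$, uniformly in $j$. The conditional mean of a nonnegative function of at most three $U_j$ is therefore $1+O(\eta)$ times its value under the uniform law, and Lemma S.4 applies uniformly over edges. We will use $a_N\ge1/4$ and, from Lemma S.2,
$$n\sum_ew_e^2\le n\sum_jW_j^2=O_p(1).$$
Define $L_j=\sum_{e\ni j}w_e\bar H_e$ and $\check L_j=\sum_{e\ni j}w_e\check H_e$. Let $\chi_j=-1$ on $\mathcal I_1$ and $\chi_j=1$ on $\mathcal I_2$.

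*Step 1: Truncation.* By (S.3), $\mathbb P(\max_eH_e>t'\mid\mathcal G)\le Cn\ell/t'^2\to0$. With probability tending to one, therefore, $H_e=\bar H_e+\check H_e$ for every edge. Minkowski's inequality gives $\mathbb E[\check L_j^2\mid\mathcal G]\le o(a_N)W_j^2$ uniformly in $j$. Conditional Markov inequalities now yield
$$n\sum_j\check L_j^2=o_p(a_N),\qquad n\Big(\sum_j\chi_j\check L_j\varepsilon_j\Big)^2=o_p(a_N),\qquad n\sum_ew_e^2\check H_e^2(1+D_e^2)=o_p(a_N).\tag{S.4}$$

*Step 2: Covariate discrepancies.* Since $\sum_ew_e=1$, the conditional mean of $\sum_ew_e(H_e-\bar H_e)|\Delta_e|$ is at most $Cr/t=o(n^{-1/2})$. By Lemma S.3 and (S.1),
$$\mathbb E\Big[\sum_ew_e\bar H_e\Delta_e\,\Big|\,\mathcal G\Big]=(\mathbb E\bar H)\sum_ew_e\Delta_e+O(\eta r)=o_p(n^{-1/2}).$$
Terms from disjoint edges are conditionally independent, so the conditional variance of $\sum_ew_e\bar H_e\Delta_e$ is at most $Cr^2a_N\sum_jW_j^2=o_p(a_N/n)$. Together with Step 1, this gives
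$$\sqrt{n/a_N}\;\eta T_N=\sqrt{n/a_N}\sum_j\chi_jL_j\varepsilon_j+o_p(1).\tag{S.5}$$

*Step 3: The sampling variance.* For positive continuous $\phi$, let $V(\phi)=n\sum_j\phi(X_j)L_j^2$. Two distinct edges at $j$ have distinct other endpoints. Writing $\lambda_*=\lambda(\kappa_*)$, Lemma S.4 gives, uniformly in $j$,
$$\frac{\mathbb E[L_j^2\mid\mathcal G]}{a_N}=\sum_{e\ni j}w_e^2+\lambda_*\Big(W_j^2-\sum_{e\ni j}w_e^2\Big)+o(1)W_j^2 .$$
By Lemma S.2, applied to both pools,
$$\mathbb E[V(\phi)\mid\mathcal G]/a_N\xrightarrow{p}2\{J_2+\lambda_*(J_1-J_2)\}m(\phi)=2J_2\rho\,m(\phi).$$
By (S.3),
$$\max_jnL_j^2\le n(C\ell t/n)^2\le C\ell^{-4}.\tag{S.6}$$
Moreover, $L_j$ and $L_{j'}$ are conditionally independent unless their graph distance is at most two. For each $j$ there are at most $C\ell^2$ such $j'$. Bounding each covariance by the mean of the product gives $\mathbb V[V(\phi)\mid\mathcal G]\le C\ell^{-2}\,\mathbb E[V(\phi)\mid\mathcal G]$. Hence
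$$V(\phi)/a_N\xrightarrow{p}2J_2\rho\,m(\phi).\tag{S.7}$$

*Step 4: The permutation variance.* Let $\zeta_e=nw_e^2\bar H_e^2$, so that $\zeta_e\le C\ell^{-4}$. Given $\mathcal G$, the family $(D_e)$ is independent of $(\zeta_e)$, with
$$\mathbb E[D_e^2\mid\mathcal G]=\sigma^2(X_k)+\sigma^2(X_l)+O(r^2),\qquad\mathbb E[D_e^4\mid\mathcal G]\le C.$$
Lemmas S.2 and S.4 show that $\mathbb E[\sum_e\zeta_eD_e^2\mid\mathcal G]/a_N\xrightarrow{p}2J_2v$. Each edge meets at most $C\ell$ edges, so the conditional variance of $\sum_e\zeta_eD_e^2$ is at most $C\ell^{-3}\sum_e\mathbb E[\zeta_e\mid\mathcal G]=o_p(a_N^2)$. The same argument applies with $D_e^2$ replaced by $2$. Therefore
$$\frac1{a_N}\sum_e\zeta_eD_e^2\xrightarrow{p}2J_2v,\qquad\frac2{a_N}\sum_e\zeta_e\xrightarrow{p}2J_2m(1).\tag{S.8}$$
Also, $\sum_e\mathbb E[\zeta_e^2D_e^4\mid\mathcal G]=O_p(\ell^{-4}a_N)$, so
$$\max_e\zeta_eD_e^2=o_p(a_N).\tag{S.9}$$

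*Step 5: The null limit.* Given $\mathcal G$ and the $U_j$, the terms $\chi_jL_j\varepsilon_j$ are independent and centered. Their fourth-moment Lyapunov ratio is at most $C\max_jnL_j^2/V(\sigma^2)$, which tends to zero in probability by (S.6) and (S.7). The conditional central limit theorem and (S.5) give
$$\sqrt{n/a_N}\;\eta T_N\xrightarrow{d}\mathcal N(0,2J_2\rho v).$$
By (S.4) and (S.8), $n\eta^2Q_N/a_N\xrightarrow{p}2J_2v$. This proves (a).

The first claim in (b) follows from (S.4) and (S.9). By the Berry–Esseen inequality, the conditional distribution function of $Q_N^{-1/2}\sum_e\xi_ew_e\delta_e$ is uniformly within $C\max_e|w_e\delta_e|/Q_N^{1/2}$ of $\Phi$. This gives the second claim.

For (c), note that $\eta c_e=w_eH_e$. By (S.4) and the triangle inequality in $\ell^2$, we have $\hat\rho=V(1)/(2\sum_e\zeta_e)+o_p(1)$. This tends to $\rho$ by (S.7) and (S.8).

*Step 6: Nonzero effects.* For general $\theta_N$, each $\delta_e$ is its null value plus $\theta_N$. Thus $T_N-\theta_N$ and $\hat\rho$ equal their null values. Both $Q_N^{1/2}$ and $\max_e|w_e\delta_e|$ change by at most
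$$|\theta_N|\Big(\sum_ew_e^2\Big)^{1/2}=o_p\big(\eta^{-1}n^{-1/2}\big).$$
This is negligible relative to the null value of $Q_N^{1/2}$, so all the conclusions persist. ∎

### S.1.4 Proof of Theorem 2

We use two classical inequalities for nonnegative measurable functions on $\mathbb R^d$ whose positive level sets have finite volume. Riesz's inequality (Lieb and Loss, 2001, Theorem 3.7) states that $\iint f_1(y)f_2(y-z)f_3(z)\,dy\,dz$ does not decrease when each $f_i$ is replaced by its symmetric decreasing rearrangement $f_i^*$. The sharp Young inequality (Beckner, 1975; Brascamp and Lieb, 1976) gives
$$\|f_1*f_2\|_2\le(16/27)^{d/4}\|f_1\|_{4/3}\|f_2\|_{4/3}.$$

*Proof.* Let $\mathcal C$ be the cell of the origin. Then $\mathbb E|\mathcal C|=\int p<\infty$, and $p\in L^2$ because $p\le1$. We interpret $1/|\mathcal C|$ as zero when $|\mathcal C|=0$.

We begin with a standard mass transport identity. For fixed $z$, translating the partition by $-z$ gives
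$$\mathbb E\Big[\frac{\mathbb I(z\in\mathcal C)}{|\mathcal C|}\int_{\mathcal C}p(y)\,dy\Big]=\mathbb E\Big[\frac{\mathbb I(-z\in\mathcal C)}{|\mathcal C|}\int_{\mathcal C}p(y+z)\,dy\Big].$$
The left side integrates over $z$ to $\mathbb E\int_{\mathcal C}p=\int p^2$. Therefore
$$\int p^2=\mathbb E\Big[\frac1{|\mathcal C|}\iint_{\mathcal C\times\mathcal C}p(y-z)\,dy\,dz\Big].$$

Let $\mathcal C^*$ be the centered Euclidean ball of volume $|\mathcal C|$. By the Riesz and Cauchy–Schwarz inequalities, the double integral is at most
$$\int p^*\cdot(\mathbb I_{\mathcal C^*}*\mathbb I_{\mathcal C^*})\le\|p\|_2\,\gamma_d^{1/2}|\mathcal C|^{3/2}.$$
Jensen's inequality then gives
$$\|p\|_2^2\le\|p\|_2\,\gamma_d^{1/2}\,\mathbb E|\mathcal C|^{1/2}\le\|p\|_2\Big(\gamma_d\int p\Big)^{1/2},$$
which is the first claim. Young's inequality with $f_1=f_2=\mathbb I_B$ gives $\gamma_d\le(16/27)^{d/2}$.

For any norm, the Poisson–Voronoi partition with lexicographic tie-breaking is stationary. Its function $p$ satisfies $p(u)\le2e^{-c\|u\|^d}$, by the empty-ball argument in Lemma S.2. The Mecke formula gives
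$$p(u)=\int\exp\big\{-\big|B(0,\|y\|)\cup B(u,\|y-u\|)\big|\big\}\,dy>0.\tag{S.10}$$
Thus $0<J_2\le J_1<\infty$ and $R\ge1/\gamma_d$. ∎

### S.1.5 Proof of Theorem 3

*Proof.* Let $d=1$ and $u>0$. In (S.10), the range $0<y<u$ contributes $ue^{-2u}$, and each of the two remaining half-lines contributes $e^{-2u}/2$. Hence $p(u)=(1+|u|)e^{-2|u|}$. Integration gives $J_1=3/2$ and $J_2=13/16$, so $R_1=24/13$.

In general, (S.10) identifies $J_1$ as the second moment of the volume of the typical Poisson–Voronoi cell. Devroye et al. (2017, Theorem 3) proved that this moment lies between $1$ and $1+6(3/4)^{d/2}$. Thus $J_1\to1$, and it remains to evaluate $J_2$ and $\gamma_d$. In the rest of the proof, $d$ is large and constants do not depend on $d$.

*Step 1: An integral representation.* Let $\omega_d$ be the volume of the unit ball, and rescale space so that the Poisson intensity measure is $\nu(dy)=dy/\omega_d$. For the triangle with vertices $0,u,y$, write
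$$s=\|u\|,\qquad r_1=\|y\|,\qquad r_2=\|y-u\|,\qquad t_i=r_i^d .$$
Its height $h$ over the base $[0,u]$ satisfies
$$h^2=\frac{r_1^2+r_2^2}2-\frac{s^2}4-\frac{(r_1^2-r_2^2)^2}{4s^2}.\tag{S.11}$$
After integrating over rotations about the base, $\nu(dy)$ becomes $k_dh^{d-3}s^{-1}r_1r_2\,dr_1dr_2$, where $k_d=(d-1)\omega_{d-1}/\omega_d$.

For a function $F(s,t_1,t_2)\ge0$, let $I(F)=\int\{\int F\,\nu(dy)\}^2\nu(du)$. Expanding the square introduces a second triangle on the same base, with sides $r_3,r_4$ and height $h'$. We obtain
$$I(F)=\frac{k_d^2}{d^3}\int(shh')^{d-3}F(s,t_1,t_2)F(s,t_3,t_4)\prod_{i=1}^4t_i^{2/d-1}\,ds\,dt_1\cdots dt_4,\tag{S.12}$$
where the integral is over values for which both triangles exist. Stirling's formula gives $k_d^2/d^3\to1/(2\pi)$.

We have $J_2=I(F_1)$ and $\gamma_d=I(F_2)$, where
$$F_1=\exp\{-\nu(B(0,r_1)\cup B(u,r_2))\},\qquad F_2=\mathbb I(t_1\le1,\ t_2\le1).$$
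Both functions are at most $\exp\{1-(t_1+t_2)/2\}$.

*Step 2: A bound on the integrand.* Let $\psi(s)=s(1-s^2/4)$. Its maximum over $s\ge0$ is $\psi_*=(16/27)^{1/2}$, attained at $s_*=2/\sqrt3$. We claim that
$$shh'\le\psi_*(r_1r_2r_3r_4)^{3/4}.\tag{S.13}$$
Place the two triangles in perpendicular planes of $\mathbb R^3$ along their common base. Their other sides form a closed quadrilateral, and any three of its side vectors have determinant $\pm shh'$. Let $\mathbf n_1,\dots,\mathbf n_4$ be the corresponding unit vectors. The matrix $\sum_i\mathbf n_i\mathbf n_i^\top$ has trace 4. The Cauchy–Binet formula and two uses of the arithmetic–geometric mean inequality give
$$\Big(\frac43\Big)^3\ge\det\sum_i\mathbf n_i\mathbf n_i^\top=(shh')^2\,\frac{\sum_ir_i^2}{\prod_ir_i^2}\ge\frac{4(shh')^2}{(\prod_ir_i)^{3/2}},$$
which is (S.13).

*Step 3: Negligible regions.* By (S.13), the integrand in (S.12) is at most
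$$C\psi_*^d\prod_it_i^{-1/4-1/(4d)}e^{-t_i/2}.$$
Also, $s\le2+t_1+t_2$. The region where some $t_i\notin[1/d,d]$ therefore contributes $O(d^{-3/4}\psi_*^d)$.

When all $t_i\in[1/d,d]$, we have, uniformly,
$$r_i^2=1+\frac{2\log t_i}d+O\Big(\frac{\log^2d}{d^2}\Big).$$
Then (S.11) gives $shh'\le\psi(s)+C(\log d)/d$. Since $\psi_*-\psi(s)=(s-s_*)^2(s+2s_*)/4$, the part of this region with $|s-s_*|>d^{-1/3}$ contributes $O(\psi_*^de^{-cd^{1/3}})$. Both contributions are $o(d^{-1/2}\psi_*^d)$.

*Step 4: The main region.* Suppose that $|s-s_*|\le d^{-1/3}$ and all $t_i\in[1/d,d]$. Both triangles exist, and
$$h^2=1-\frac{s^2}4+\frac{\log(t_1t_2)}d+O\Big(\frac{\log^2d}{d^2}\Big),\qquad1-\frac{s^2}4=\frac23+O(d^{-1/3}).$$
The same expansion holds for $h'$, with $t_3t_4$ in place of $t_1t_2$. Hence, uniformly,
$$(shh')^{d-3}\prod_it_i^{2/d-1}=\{1+o(1)\}\,\psi(s)^{d-3}\prod_it_i^{-1/4}.$$

The foot of the height $h$ is $\vartheta u$ for some $\vartheta\in(0,1)$. The identity
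$$\|z-\vartheta u\|^2=(1-\vartheta)\|z\|^2+\vartheta\|z-u\|^2-\vartheta(1-\vartheta)s^2$$
shows that $B(0,r_1)\cap B(u,r_2)\subset B(\vartheta u,h)$. This ball has $\nu$-measure $h^d\to0$, so $F_1=\{1+o(1)\}e^{-t_1-t_2}$ uniformly.

Each $t_i$-integral thus tends to $\int_0^\infty t^{-1/4}e^{-t}dt=\Gamma(3/4)$ for $F_1$, and to $\int_0^1t^{-1/4}dt=4/3$ for $F_2$. Since $(\log\psi)''(s_*)=-9/4$, Laplace's method gives
$$\int_{|s-s_*|\le d^{-1/3}}\psi(s)^{d-3}\,ds\sim\frac23\sqrt{\frac{2\pi}d}\;\psi_*^{d-3}.$$
Using $\psi_*^{-3}=81\sqrt3/64$, we conclude that
$$J_2\sim\frac{27\sqrt3\,\Gamma(3/4)^4}{32\sqrt{2\pi d}}\Big(\frac{16}{27}\Big)^{d/2},\qquad\frac{J_2}{\gamma_d}\to\Big\{\frac34\,\Gamma(3/4)\Big\}^4=\Gamma(7/4)^4 .$$
Both claims follow from $R_d=J_1/J_2$ and $J_1\to1$. ∎

### S.1.6 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The limit follows from Theorem 1(a) and (b). By Theorem 2, $R>1$, so $\rho=1$ if $\kappa_*=0$ and $\rho>1$ otherwise. For the lower bound, use $\rho\ge\lambda(\kappa_*)R\ge\lambda(\kappa_*)(27/16)^{d/2}$ and $2\Phi(-y)\ge1-y\sqrt{2/\pi}$ for $y\ge0$. ∎

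*Proof of Corollary 2.* Here $\eta\theta_N=c(N\eta)^{-1/2}\to0$, so Theorem 1 applies. By part (a),
$$\frac{\theta_N}{Q_N^{1/2}}=c\Big\{\frac{1-\kappa_N}{2J_2v\,a_N}\Big\}^{1/2}\{1+o_p(1)\}.$$
The Berry–Esseen bound in the proof of Theorem 1 gives $\tilde P_N=2\Phi(-|S_N|/\sqrt{\hat\rho})+o_p(1)$. If $\kappa_*>0$, then $a_N\to a(\kappa_*)$ and $S_N/\sqrt{\hat\rho}\xrightarrow{d}\mathcal N(D,1)$, which proves (a). If $\kappa_*=0$, then $a_N\to\infty$ and $\rho=1$. Both $S_N$ and $S_N/\sqrt{\hat\rho}$ then converge to $\mathcal N(0,1)$, which proves (b). ∎
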